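\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sps}[1]{^{(#1)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\eta_{\min}}

\title{Momentum and Runge--Kutta policy gradient algorithms\\ can take exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Newton policy gradient method, which includes the natural policy gradient, is the forward Euler discretization of a globally convergent flow. Li, Gupta, Yu, Ying and Dhillon suggested that other discretizations might reach its region of quadratic convergence faster. We prove that, in the worst case, a large class of them needs exponentially many policy evaluations. The class contains heavy-ball and Nesterov momentum, the optimistic and extragradient methods, and the classical Runge--Kutta methods. Our Markov decision processes have $O(n)$ states and actions, and their entries, including the discount factor, have $O(n^2)$ bits. Started from the uniform policy, each scheme loses a constant fraction of the total reward for $2^{n-1}$ evaluations. The result holds for the KL, reverse KL, Hellinger and $\alpha$-divergences. It allows weights of both signs on past gradients. When the weights are nonnegative, they may be chosen adaptively with full knowledge of the model.
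\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(S,A,P,r,\gamma)$ be a finite discounted Markov decision process (MDP), with transition probabilities $P_{st}^a$ and rewards $r_s^a$. A policy $\pi$ assigns to each state $s$ a distribution $\pi_s$ on $A$, and it induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. We regularize with the divergence from the uniform distribution,
\[
h(y)=\frac1{|A|}\sum_a\phi(|A|y_a).
\]
Here $\phi$ is strictly convex and differentiable on $(0,\infty)$, with $\phi(1)=0$, $\phi'(0+)=-\infty$, and $\phi(x)\le C_\phi(x+1/x)^{C_\phi}$ for some constant $C_\phi$. These conditions hold for the KL, reverse KL and Hellinger divergences and for every $\alpha$-divergence with $\alpha<1$. By Jensen's inequality $h\ge0$, and $h$ vanishes at the uniform distribution. For $\tau\ge0$ and $(h_\pi)_s=h(\pi_s)$, the values and action values are
\[
v_{\pi,\tau}=(I-\gamma P_\pi)^{-1}(r_\pi-\tau h_\pi),\qquad
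(q_{\pi,\tau})_s^a=r_s^a+\gamma(P^av_{\pi,\tau})_s ,
\]
and $v^*_\tau$ denotes the optimal value. A parameter $\theta\in\R^{S\times A}$ determines the policy
\[
\Pi(\theta)_s=\arg\max_y\,\{\langle\theta_s,y\rangle-h(y)\},
\]
where $y$ ranges over distributions on $A$. Equivalently, $\theta_s^a=\phi'(|A|\pi_s^a)$ up to a constant depending on $s$. Such constants do not affect the policy, so we omit them.

In these coordinates, the approximate Newton flow of Li, Gupta, Yu, Ying and Dhillon \cite{source} is
\begin{equation}\label{eq:flow}
\frac{\mathrm d\theta}{\mathrm dt}=\frac1\tau\,q_{\Pi(\theta),\tau}-\theta .
\end{equation}
They show that the flow converges globally and that its forward Euler discretization with unit step converges quadratically near the optimum. Each step costs one policy evaluation. They close by proposing other numerical schemes for \eqref{eq:flow} as a way to obtain a policy from which quadratic convergence can start.

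There are good reasons to try this. For the KL divergence the flow converges exponentially fast, with a rate that does not depend on $\gamma$ \cite{kerimkulov}. Only a time interval of length logarithmic in the horizon $1/(1-\gamma)$ has to be covered. In convex optimization, multistep and Runge--Kutta discretizations do yield accelerated methods \cite{scieur,zhang}. One may therefore hope for a scheme whose number of evaluations is polynomial in $|S|$, $|A|$ and $\log\frac1{1-\gamma}$, as the running time of linear programming is. We show that the standard candidates do not have this property.

\subsection{Contributions}
\begin{itemize}
\item We introduce a class of \emph{regular linear schemes}, defined by three inequalities on the weights given to past evaluations. We verify these inequalities for momentum, optimistic, extragradient and Runge--Kutta discretizations of \eqref{eq:flow}, and for momentum variants of unregularized policy mirror descent (Proposition~\ref{prop:examples}).
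\item We prove an exponential lower bound for the entire class, from the uniform initial policy, on MDPs of polynomial encoding length (Theorem~\ref{thm:main}). The weights may have both signs if they are fixed in advance. They may be fully adaptive if they are nonnegative.
\item The proof uses no policy improvement property, which these schemes need not have. It rests on an MDP in which a scheme can make progress only after it has almost forgotten its earlier evaluations.
\end{itemize}

\subsection{Background and related work}
The natural policy gradient (NPG) \cite{kakade} and policy mirror descent converge linearly under suitable step sizes, with iteration bounds proportional to at least the horizon \cite{cen,xiao,zhan,johnson}. Such bounds are exponential in the number of bits of $\gamma$. Momentum variants have been proposed in \cite{vieillard,chelu}, among others. We use the known interpretation of these methods as soft greedy steps on an average of past action values; see \cite{vieillard,nanda}. Proving lower bounds for all methods with prescribed linear coefficients follows the approach of Arjevani and Shamir \cite{arjevani} in convex optimization.

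Johnson, Pike-Burke and Rebeschini \cite{johnson} show that policy mirror descent cannot beat the rate $\gamma^k$ during the first $|S|/2$ or so iterations, whatever the step sizes. Goyal and Grand-Cl\'ement \cite{goyal} prove a bound of the same kind for first-order variants of value iteration. Neither bound exceeds the number of states, so both are compatible with polynomial running time. The exponential lower bound of \cite{softmax} concerns the softmax policy gradient without preconditioning.

The closest earlier results concern Howard's policy iteration, which keeps no memory. Fearnley \cite{fearnley}, building on Friedmann \cite{friedmann}, proved that it can take exponentially many iterations. This was extended to discounted MDPs in \cite{hollanders} and recently to deterministic MDPs in \cite{zhongye}. We take two ideas from this line of work: simulating a binary counter, and hiding a large gain behind an action with a tiny advantage, from which the algorithm is kept distracted. Those analyses follow greedy steps at the exact value of the previous policy. We must handle greedy steps at signed combinations of all earlier values, which is the purpose of the guards and cells of Section~\ref{sec:model}. In a different direction, Kaul and V\'egh \cite{kaul} show that path-following interior point methods are not strongly polynomial on MDPs, using a doubly exponential horizon.

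To our knowledge, no superpolynomial lower bound was previously available for momentum, extragradient or Runge--Kutta versions of NPG.

\section{Linear schemes for the approximate Newton flow}\label{sec:schemes}

\subsection{Regular schemes}
A \emph{linear scheme} starts from $\theta\sps0=0$, that is, from the uniform policy, and computes
\begin{equation}\label{eq:scheme}
\pi\sps k=\Pi(\theta\sps k),\qquad q\sps k=q_{\pi\sps k,\tau_k},\qquad
\theta\sps k=\sum_{l<k}w_{kl}\,q\sps l ,
\end{equation}
with real weights $w_{kl}$ and regularization coefficients $\tau_k\ge0$. The index $k$ counts policy evaluations, so every Runge--Kutta stage has its own index. For $k\ge1$ put
\[
\sigma_k=\sum_{l<k}w_{kl},\qquad c_{kl}=w_{kl}/\sigma_k ,
\]
and let $c_{kl}=0$ for $l\ge k$.

\begin{definition}\label{def:regular}
A linear scheme is \emph{$(M,L)$-regular up to time $K$} if the following hold for $1\le k\le k'<K$.
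\begin{itemize}
\item[(R1)] $\sigma_k\ge1/L$, $\ \tau_k\sigma_k\le L$, and $\sum_l|c_{kl}|\le L$.
\item[(R2)] $\sum_{l\ge i}c_{kl}\ge1/L$ for $0\le i<k$.
\item[(R3)] $\sum_{l<i+M}|c_{k'l}|\le L\sum_{i\le l<i+M}|c_{kl}|$ for $0\le i\le k-M$.
\end{itemize}
\end{definition}

Condition (R1) bounds the scale of the weights. Condition (R2) says that a lasting change in the action values moves $\theta$ in the direction of that change. Condition (R3) says that once $M$ consecutive evaluations have negligible weight, they and all earlier evaluations keep negligible weight. The constant $L$ will be allowed to be exponentially large.

\subsection{Examples}
The following proposition is proved in Section~\ref{sec:pfexamples}. Quantities with negative time index are zero.

\begin{prop}\label{prop:examples}
Let $0<\emin\le1$ and $0<\tau\le1$. Each scheme below is $(M,L)$-regular up to time $K$, with $M=O(1)$ and $L=O((K/\emin)^3)$. The implied constants depend only on the tableau in {\rm(b)} and on the recurrence in {\rm(c)}.

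{\rm(a)} The two-step schemes
\begin{equation}\label{eq:twostep}
\theta\sps{k+1}=\theta\sps k+\mu(\theta\sps k-\theta\sps{k-1})+\eta F\sps k+\eta\nu(F\sps k-F\sps{k-1}),\qquad F\sps k=q\sps k/\tau-\theta\sps k,
\end{equation}
with $\tau_k=\tau$, $\eta\ge\emin$, $\nu\ge0$, $\ \eta+2|\mu-\eta\nu|\le2$ and $(1+\nu)(\eta+|\mu-\eta\nu|)\le2-\emin$.

{\rm(b)} An explicit Runge--Kutta method for \eqref{eq:flow} whose tableau has positive tail sums:
\[
\sum_{j'=j}^{i-1}a_{ij'}>0\quad(j<i),\qquad \sum_{j'\ge j}b_{j'}>0\quad\text{for all }j.
\]
The step sizes are arbitrary in $[\emin,\eta_{\max}]$, where $\eta_{\max}>0$ depends only on the tableau.

{\rm(c)} A fixed recurrence $\theta\sps k=\sum_{i=1}^M(\alpha_i\theta\sps{k-i}+\beta_iq\sps{k-i}/\tau)$ with $\tau_k=\tau$, whose characteristic roots lie in the open unit disk and for which $\inf_{k\ge1}\tau\sigma_k>0$.

{\rm(d)} Unregularized policy mirror descent with momentum: $\tau_k=0$, $Y\sps0=\Theta\sps0=0$, and
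\[
Y\sps{k+1}=\mu_kY\sps k+\eta_kq\sps k,\qquad \Theta\sps{k+1}=\Theta\sps k+Y\sps{k+1},\qquad\theta\sps{k+1}=\Theta\sps{k+1}+\nu_kY\sps{k+1},
\]
with arbitrary $\mu_k,\nu_k\in[0,1]$ and $\eta_k\ge\emin\max\{1,\eta_0,\dots,\eta_{k-1}\}$. In this case all weights are nonnegative.
\end{prop}

For small enough $\emin$, part (a) includes:
\begin{itemize}
\item the method of \cite{source} and its over-relaxation ($\mu=\nu=0$, $\eta<2$);
\item the heavy-ball method ($\nu=0$, $\mu\ge0$, $\eta<2(1-\mu)$);
\item Nesterov's method ($0\le\nu=\mu<1$, $\eta\le1$);
\item the optimistic and two-step Adams--Bashforth methods ($\mu=0$, $\nu=1$ or $\frac12$, $\eta<\frac12$).
\end{itemize}
Part (b) includes the extragradient, midpoint and Heun methods, Kutta's third-order method, and the classical fourth-order method. Part (d) allows momentum restarts and arbitrarily fast growth of the step size.

Some restriction on the weights is needed for any superpolynomial lower bound. This is shown by the next statement, proved in Section~\ref{sec:pfspan}.

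\begin{prop}\label{prop:span}
For every MDP and every $\tau>0$ there is a linear scheme, with weights depending on the MDP, such that $\pi\sps k$ is optimal for the $\tau$-regularized problem for some $k\le|S|+1$.
\end{prop}

\section{Exponential lower bound}\label{sec:lower}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\phi$, with the following property. Let $n\ge2$, $M\ge1$ and $L\ge2$ be integers and let $K=2^{n-1}$. There is an explicit finite family of models $(S,A,P,r)$, with a distinguished state $s_0$, such that
\[
|S|=n(M+2)+2,\qquad |A|=2|S|-2,\qquad r_s^a\in\{-1,0,1\},
\]
and the transition probabilities are rationals with $O(n^2+n\log(ML))$ bits. Let
\[
0<1-\gamma\le(2^nML)^{-Cn},
\]
and consider a linear scheme that is $(M,L)$-regular up to time $K$. Then
\begin{equation}\label{eq:stall}
(v_\tau^*)_{s_0}-(v_{\pi\sps k,0})_{s_0}\ \ge\ \frac1{3(1-\gamma)}\qquad\text{for all }k<2^{n-1}\text{ and all }\tau\in[0,L^2]
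\end{equation}
holds
\begin{itemize}
\item[{\rm(a)}] on all but a fraction $1/K$ of the models in the family;
\item[{\rm(b)}] on every model in the family, if the weights $w_{kl}$ are nonnegative.
\end{itemize}
\end{theorem}

Since $v_{\pi,\tau}\le v_{\pi,0}$, inequality \eqref{eq:stall} bounds the optimality gap of both the regularized and the unregularized problem. In (b), one model defeats all admissible weights at once. The weights may therefore come from any rule, including a line search or one that knows the optimal policy. Taking $\emin=2^{-n}$ in Proposition~\ref{prop:examples} gives the following.

\begin{corollary}
Each scheme of Proposition~\ref{prop:examples} with $\emin=2^{-n}$ satisfies \eqref{eq:stall} on an MDP with $O(n)$ states and actions whose entries, including $\gamma$, have $O(n^2)$ bits. In particular, its number of evaluations has no bound polynomial in $|S|$, $|A|$, $1/\tau$ and $\log\frac1{1-\gamma}$, even for constant relative accuracy.
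\end{corollary}

\subsection{The construction}\label{sec:model}
Let $N=n(M+2)$. Let $\lambda$ be the largest power of two not exceeding $(2^nLN)^{-4}$, and put $\delta=\lambda^{6n+3}$. A model in the family is specified by numbers
\[
\vartheta_1,\dots,\vartheta_n\in\{1+32\lambda i:\ i=0,1,\dots,\tfrac1{32\lambda}-1\}\subset[1,2).
\]
For $1\le j\le n$ set
\[
R_j=\tfrac12\lambda^{3(n-j)},\qquad\eps_j=\vartheta_j\lambda^{6j},\qquad d_j=\eps_jR_j=\tfrac12\vartheta_j\lambda^{3n+3j}.
\]
The gains $R_j$ increase rapidly with $j$, while the numbers $d_j$ decrease rapidly.

There are two absorbing states $\oplus$ and $\ominus$, at which all actions are identical and have rewards $1$ and $-1$, respectively. The other $N$ states are transient and have reward zero. They are the pairs $(j,i)$ with $1\le j\le n$ and $0\le i\le M+1$. We call $j$ the \emph{level}, $(j,0)$ its \emph{head}, and $(j,1),\dots,(j,M+1)$ its \emph{cells}. The distinguished state is $s_0=(n,0)$.

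We describe vectors $x\in\R^S$ with $x_\oplus=1$ and $x_\ominus=-1$ by coordinates $u\in\R^N$, where
\begin{equation}\label{eq:coord}
u_s=x_s-\frac1{2N}\sum_tx_t,\qquad x_s=u_s+\frac1N\sum_tu_t,
\end{equation}
and $s,t$ range over the transient states. The \emph{advantage} of action $a$ at $s$ is $(P^ax)_s-x_s$, viewed as an affine function of $u$. Define
\[
g_{(j,0)}(u)=\eps_j(R_j-u_{(j,0)}),\qquad g_{(j,i)}(u)=u_{(j,i-1)}-u_{(j,i)}\quad(i\ge1).
\]
Each transient state $s$ has the following $2N+2$ actions:
\begin{itemize}
\item a \emph{main action}, with advantage $g_s(u)$;
\item two \emph{guards} for each transient state $t$, with advantages $\pm\lambda g_t(u)-u_s$;
\item a \emph{balancing action}, with advantage $-g_s(0)-u_s$.
\end{itemize}

\begin{lemma}\label{lem:realize}
These advantages are realized by transition probabilities of the size stated in Theorem~\ref{thm:main}. Under every policy and from every state, the expected time to absorption is at most $1/\delta$.
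\end{lemma}

The proof is in Section~\ref{sec:pfrealize}. For a policy $\pi$, let $x_\pi$ be the probability of absorption at $\oplus$ minus that at $\ominus$, and let $u_\pi$ be its coordinates. Then $u_\pi$ is the unique point at which the $\pi_s$-average of the advantages vanishes for every transient $s$. The balancing action ensures that $u_\pi=0$ for the uniform policy. The policy $\pi^\circ$ that always takes the main action has $(u_{\pi^\circ})_{(j,i)}=R_j$.

The levels act as the bits of a counter. A head with $u_{(j,0)}=0$ can gain $R_j$, but its main action has advantage only $d_j$. It prefers a guard as long as some $|g_t|$ exceeds $d_j/\lambda$. The guard gains nothing, because the state $t$ takes its own main action at the same moment, which makes $g_t$ vanish. When the head finally switches, its gain passes through the cells at one cell per evaluation. Afterwards the functions $g_{(j,i)}$ reveal the weights that the scheme gives to these evaluations. By (R3) they dominate everything the scheme remembers about the lower levels. The guards therefore reset those levels, and the count starts again.

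\subsection{Ideal runs}
We first analyze an undiscounted version of the iteration. Given the numbers $c_{kl}$, an \emph{ideal run} is a sequence of policies $\hat\pi\sps k$, $0\le k<K$, with the following properties. The policy $\hat\pi\sps0$ is uniform. With
\[
u\sps k=u_{\hat\pi\sps k},\qquad z\sps k=\sum_{l<k}c_{kl}u\sps l,
\]
call an action \emph{active} at time $k\ge1$ if its advantage at $z\sps k$ is within $\delta$ of the largest advantage at the same state. Then $\hat\pi\sps k$ uses only active actions, in arbitrary proportions.

\begin{prop}\label{prop:ideal}
Let the scheme be $(M,L)$-regular up to time $K$, and assume one of the following.
\begin{itemize}
\item[{\rm(S)}] Separation: $\big|\lambda R_J|c_{kl}|-d_j\big|\ge8\lambda d_j$ for all levels $j,J$ and all $l<k<K$.
\item[{\rm(N)}] Nonnegativity: $c_{kl}\ge0$ for all $l<k<K$.
\end{itemize}
Then every ideal run satisfies $0\le u\sps k_{(j,i)}\le R_j$ and $u\sps k_{(n,0)}=0$ for all $k<K$.
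\end{prop}

\begin{lemma}\label{lem:shadow}
Under the hypotheses of Theorem~\ref{thm:main}, with $C$ large enough, on every model there is an ideal run such that
\[
\|(1-\gamma)v_{\pi\sps k,0}-x_{\hat\pi\sps k}\|_\infty\le\delta\qquad(k<K).
\]
Moreover, $(1-\gamma)v_\tau^*\ge x_{\pi^\circ}-\delta$ entrywise for all $\tau\in[0,L^2]$.
\end{lemma}

These two statements are proved in Sections~\ref{sec:pfideal} and~\ref{sec:pfshadow}. Theorem~\ref{thm:main} is deduced from them in Section~\ref{sec:pfmain}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{sec:pfexamples}
\begin{proof}
\textbf{Part (a).} The scheme is time invariant, so $\tau w_{kl}=\kappa_{k-l}$ for some sequence $\kappa_1,\kappa_2,\dots$. Put $e_k=1-\kappa_1-\dots-\kappa_k$ and $\mu'=\mu-\eta\nu$. Applying \eqref{eq:twostep} to the constant input $q\sps k=\tau$ for $k\ge0$ gives $e_0=1$, $e_1=1-\eta(1+\nu)$ and
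\begin{equation}\label{eq:hom}
e_{k+1}-e_k=-\eta e_k+\mu'(e_k-e_{k-1})\qquad(k\ge1).
\end{equation}
For any solution of \eqref{eq:hom}, let $\Delta_k=e_k-e_{k-1}$ and $\mathcal E_k=\eta e_k^2+|\mu'|\Delta_k^2$. Since
\[
\eta(e_{k+1}^2-e_k^2)=2\mu'\Delta_k\Delta_{k+1}-(2-\eta)\Delta_{k+1}^2,
\]
we have $\mathcal E_{k+1}-\mathcal E_k\le(\eta+2|\mu'|-2)\Delta_{k+1}^2\le0$. For our initial values and $k\ge1$ this gives
\[
e_k^2\le\mathcal E_1/\eta=1-\eta(1+\nu)\big(2-(1+\nu)(\eta+|\mu'|)\big)\le1-\emin^2 .
\]
Thus every nonempty partial sum of $\kappa$ lies in $[\emin^2/2,2]$, and $|\kappa_i|\le2$. This proves (R1) and (R2). The sequence $\kappa$ also solves \eqref{eq:hom}, from index $2$ on. Monotonicity of its energy gives
\[
|\kappa_{i'}|\le\sqrt{2/\eta}\,(|\kappa_i|+|\kappa_{i+1}|)\qquad(i'\ge i\ge1).
\]
Summing at most $K$ terms proves (R3) with $M=2$.

\textbf{Part (b).} Consider a step of size $\eta$ starting at $\theta$. By induction over the stages, each later stage point and the endpoint have the form
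\[
\rho\theta+\tau^{-1}\sum_j\omega_jq_j,\qquad\rho+\sum_j\omega_j=1,
\]
where the $q_j$ are the preceding evaluations of this step. Up to $O(\eta^2)$, the vector $\omega$ is $\eta$ times the corresponding row of the tableau. For small enough $\eta_{\max}$ there are therefore constants $c_1,c_2>0$ such that all tail sums of $\omega$ are at least $c_1\eta$, and $\sum_j|\omega_j|\le c_2\eta\le\frac12$. In particular $\frac12\le\rho\le1-c_1\eta$.

Induction over the steps gives $\tau\sum_l|w_{kl}|\le c_2/c_1$ and $\tau\sigma_k\le1$. A tail sum of $(\tau w_{kl})_l$ is either a tail sum of $\omega$ or a convex combination of $1$ and an earlier tail sum. It is thus at least $c_1\emin$. This proves (R1) and (R2).

Let $M$ be twice the number of stages. If a window of $M$ evaluations ends in step $m$, it contains all of step $m-1$. Let $B_k$ be the product of the factors $\rho$ with which the starting point of step $m$ enters $\theta\sps k$. The sum of $\tau|w_{kl}|$ over the window is at least $c_1\emin B_k$. The sum of $\tau|w_{k'l}|$ over all steps up to $m$ is at most $2(c_2/c_1)B_{k'}$. Since $B_{k'}\le2B_k$, (R3) follows.

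\textbf{Part (c).} Again $\tau w_{kl}=\kappa_{k-l}$, and $\kappa_i=\sum_j\alpha_j\kappa_{i-j}$ for $i>M$. The companion matrix of this recurrence has spectral radius below one. Hence $\sum_{i'\ge i}|\kappa_{i'}|$ is at most a constant times $|\kappa_i|+\dots+|\kappa_{i+M-1}|$. The partial sums of $\kappa$ are bounded below by assumption, so (R1)--(R3) follow.

\textbf{Part (d).} Here $\eta_l\le w_{kl}\le K\eta_l$ for $l<k<K$, and $\sum_{l\le i}\eta_l\le K\eta_i/\emin$. Therefore $\sigma_k\ge\emin$, $c_{k,k-1}\ge\emin/K^2$ and $\sigma_k\le K\sigma_{k'}$. For $i<k\le k'$ we obtain
\[
\sum_{l\le i}c_{k'l}\le\frac{K^2\eta_i}{\emin\sigma_{k'}}\le\frac{K^3}{\emin}\,c_{ki},
\]
which is (R3) with $M=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:span}}\label{sec:pfspan}
\begin{proof}
Let $\mathcal N(v)$ be the $\tau$-regularized value of the policy $\Pi((r+\gamma Pv)/\tau)$. Iterating $\mathcal N$ is regularized policy iteration, which converges to $v_\tau^*$ \cite{geist}. Let $V_k$ be the affine hull of the values of $\pi\sps0,\dots,\pi\sps{k-1}$. For any $v\in V_k$, a linear scheme can choose $\theta\sps k=(r+\gamma Pv)/\tau$. If possible, choose $v$ with $\mathcal N(v)\notin V_k$. This raises the dimension, so it happens at most $|S|$ times. Otherwise the closed set $V_k$ is invariant under $\mathcal N$ and so contains $v_\tau^*$. Choosing $v=v^*_\tau$ then gives the optimal policy.
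\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}\label{sec:pfrealize}
\begin{proof}
Consider an advantage $b+\sum_t\alpha_tu_t-u_s$, and let $\bar\alpha=\sum_t\alpha_t$. By \eqref{eq:coord} it equals
\[
b+\sum_t\Big(\alpha_t+\frac{1-\bar\alpha}{2N}\Big)x_t-x_s .
\]
Suppose that the coefficients in parentheses are nonnegative and that $|b|\le(1-\bar\alpha)/2$. Use these coefficients as transition probabilities. Split the remaining mass $(1-\bar\alpha)/2$ between $\oplus$ and $\ominus$ so that the two probabilities differ by $b$.

This applies to the guards, for which $|\alpha_t|,|\bar\alpha|,|b|\le\lambda$. It applies to the balancing actions, for which $\alpha=0$. It also applies to the main action of a cell, which becomes a deterministic move to the preceding state of its level. The main action of a head stays in place with probability $1-\eps_j$, and otherwise acts as the action with $\alpha=0$ and $b=R_j\le\frac12$. All these probabilities have $O(n\log(1/\lambda))$ bits.

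Within any $M+2$ steps before absorption, some action other than the main action of a cell is taken. Each such action leads to absorption with probability at least $\lambda^{6n}/2$. The expected time to absorption is therefore at most $2(M+2)\lambda^{-6n}\le1/\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ideal}}\label{sec:pfideal}
\begin{proof}
We fix one of the two cases (S) and (N). We shall use the following form of (R3):
\begin{equation}\label{eq:window}
\sum_{l<i'}|c_{k'l}|\le L^2\sum_{i\le l<i'}|c_{kl}|\qquad\text{if }i<k\le k'<K\text{ and }i'\ge i+M .
\end{equation}
If $k\ge i'$, this follows from (R3) for the last $M$ indices of the window. Otherwise the window contains $k-1$, and it follows from (R1) and $c_{k,k-1}\ge1/L$.

\medskip\noindent\textbf{Step 1: the counter and the induction hypothesis.}
We mark each level as \emph{on} or \emph{off}. At time $0$ all levels are off. Let $p$ be the lowest level that is off after time $k-1$. We say that an \emph{event} occurs at time $k$ if $\hat\pi\sps k$ takes the main action at $(p,0)$ with probability one. In that case we turn level $p$ on, turn all lower levels off, and set $T_p=k$. Each event increments a binary counter. At most $2^{n-1}-2$ events precede a time $k<K$, so we always have $p<n$.

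Let $j^+$ be the lowest level above $j$ that is on, if there is one. A time $l$ is \emph{stale} for level $j$ if $j^+$ exists and $l\le T_{j^+}$. Otherwise it is \emph{fresh} for $j$. We prove by induction on $k$ that, after time $k$, the following hold for all $l\le k$ and all $j$.
\begin{itemize}
\item[(H1)] $R_j\ge u\sps l_{(j,0)}\ge u\sps l_{(j,1)}\ge\dots\ge u\sps l_{(j,M+1)}\ge0$.
\item[(H2)] Let $l$ be fresh for $j$, and suppose that $j$ is off or that $l<T_j$. Then $u\sps l$ vanishes on the cells of level $j$. In case (S) it also vanishes at the head. In case (N) it vanishes at the head unless $j$ was the lowest off level after time $l-1$ and the main action of $(j,0)$ was active at time $l$.
\item[(H3)] Let $j$ be on and $l\ge T_j$. Then $u\sps l_{(j,i)}=R_j$ for $i\le l-T_j$, and $u\sps l_{(j,i)}=0$ for $i\ge l-T_j+2$. In case (S) it is also zero for $i=l-T_j+1$.
\end{itemize}
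These statements hold at time $0$ because $u\sps0=0$. They imply the proposition because $p<n$.

Assume that they hold after time $k-1$. Until the end of Step 4, the words on, off, stale and fresh refer to that moment. Write
\[
z=z\sps k,\qquad G=G_k=\max_s|g_s(z)| .
\]
Since $\sum_lc_{kl}=1$, we have $g_s(z)=\sum_lc_{kl}g_s(u\sps l)$. By (H1), both $u_s\sps l$ and $g_s(u\sps l)$ lie in $[0,R_j]$ when $s$ has level $j$. In case (N), the same is then true of $z_s$ and $g_s(z)$.

We also record two properties of a binary counter. An off level $j>p$ has not been the lowest off level at any of its fresh times. Among its fresh times, $p$ has been the lowest off level only since the last event (or since time $0$, if there has been none).

\medskip\noindent\textbf{Step 2: the weight of old evaluations is visible in $G$.}
For an on level $J$, put $\chi_l=1$ for $l<T_J$ and $\chi_l=1-u\sps l_{(J,M+1)}/R_J$ for $l\ge T_J$. Define
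\[
E_J(k)=R_J\sum_l\chi_l|c_{kl}|,\qquad W_J(k)=R_J\sum_{l\ge T_J}\chi_l|c_{kl}| .
\]
For $l\ge T_J$ we have $g_{(J,0)}(u\sps l)=0$ and $\sum_{i\ge1}g_{(J,i)}(u\sps l)=R_J\chi_l$. Hence
\begin{equation}\label{eq:gE}
|g_{(J,0)}(z)|\le\eps_JE_J(k),\qquad |g_{(J,i)}(z)|\le E_J(k)\quad(i\ge1).
\end{equation}
By (H3), $\chi$ is a convex combination of the indicators of $\{l<T_J+M\}$ and $\{l<T_J+M+1\}$. So \eqref{eq:window} gives $E_J(k)\le L^2W_J(k')$ whenever $T_J<k'\le k$.

We claim that, for every on level $J$ and every level $j$,
\begin{align}
W_J(k)&\le2(M+1)G,\label{eq:W}\\
R_j\sum_{l\text{ stale for }j}|c_{kl}|&\le\lambda^2G.\label{eq:stale}
\end{align}
We argue downward from the top level. If $j^+$ does not exist, \eqref{eq:stale} is trivial. Otherwise its left side is at most $\lambda^3E_{j^+}(k)$. It then follows from \eqref{eq:W} for $j^+$, since $2(M+1)L^2\le1/\lambda$.

It remains to obtain \eqref{eq:W} for $J$ from \eqref{eq:stale} for $J$. In case (N) we have directly $W_J(k)\le\sum_{i\ge1}g_{(J,i)}(z)\le(M+1)G$. In case (S), let $i\ge1$. By (H2) and (H3), at fresh times $g_{(J,i)}(u\sps l)$ equals $R_J$ if $l=T_J+i-1$ and zero otherwise. Thus
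\begin{equation}\label{eq:tag}
\big|g_{(J,i)}(z)-R_J\,c_{k,T_J+i-1}\big|\le\lambda^2G .
\end{equation}
Therefore $R_J|c_{k,T_J+i-1}|\le2G$, and summing over $i$ proves \eqref{eq:W}.

Inequality \eqref{eq:W} was established in the same way at earlier times. Consequently
\begin{equation}\label{eq:forget}
E_J(k)\le G_{k'}/\lambda\qquad\text{for }T_J<k'\le k .
\end{equation}
By \eqref{eq:stale}, the stale times contribute at most $\lambda^2G$ in absolute value to each $z_s$ and each $g_s(z)$. We use this repeatedly below.

\medskip\noindent\textbf{Step 3: the size of $G$.}
We have $|z_{(p,0)}|\le|g_{(p,1)}(z)|+|z_{(p,1)}|\le2G$. Hence $d_p=g_{(p,0)}(z)+\eps_pz_{(p,0)}\le2G$, and so
\begin{equation}\label{eq:Glow}
\delta\le\lambda^2G,\qquad d_j\le\lambda^2G\quad(j>p).
\end{equation}
Put $D_s=g_s(z)+z_s$, so that
\[
D_{(j,0)}=(1-\eps_j)z_{(j,0)}+d_j,\qquad D_{(j,i)}=z_{(j,i-1)}\quad(i\ge1).
\]
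The main action at $s$ has advantage $D_s-z_s$, and the best guard has advantage $\lambda G-z_s$. The balancing action has advantage at most $-z_s$, so it is not active. If $D_s<\lambda G-\delta$, the main action is not active. If $D_s>\lambda G+\delta$, it is the only active action, and we call $s$ \emph{committed}.

Call the time $k$ \emph{quiet} if $G_k\le\lambda R_1$. Suppose that the main action of $(p,0)$ is active at time $k$ for the first time since the last event. Then $|z_{(p,0)}|\le\lambda^2G$ by (H2), so $\lambda G-\delta\le d_p+\lambda^2G$. This gives $G\le2d_p/\lambda\le\lambda R_1$, so $k$ is quiet. In particular, for each event there is a quiet time after the preceding event and no later than the event itself. By \eqref{eq:gE} and \eqref{eq:forget},
\begin{equation}\label{eq:quiet}
|g_{(J,i)}(z)|\le R_1\quad\text{if $J$ is on and there is a quiet time in }(T_J,k].
\end{equation}

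Every head satisfies $|g_{(j,0)}(z)|\le Ld_j\le R_1$. Every cell of an off level satisfies $|g_s(z)|\le\lambda^2G$, except possibly $(p,1)$ in case (N). In that case $0\le g_{(p,1)}(z)\le z_{(p,0)}\le R_p$.

Suppose that some level is on, and let $j_0$ be the lowest one. It is the level of the last event, so \eqref{eq:quiet} applies to all other on levels. On level $j_0$ we have $|g_s(z)|\le LR_{j_0}$. Therefore
\begin{equation}\label{eq:Gup}
\text{either }G\le LR_{j_0},\quad\text{or case (N) holds and }G=g_{(p,1)}(z)\le z_{(p,0)}\le R_p .
\end{equation}

\medskip\noindent\textbf{Step 4: the active actions.}

\emph{(i) Off levels.} By (H2) and \eqref{eq:Glow}, every state of an off level $j>p$ has $D_s\le2\lambda^2G$. Its main action is therefore not active. The same holds for the cells of level $p$, except possibly for $(p,1)$ in case (N).

Suppose that the main action of $(p,1)$ is active. Then $z_{(p,0)}\ge\lambda G-\delta>\lambda^2G$. So the main action of $(p,0)$ has already been active since the last event, and a quiet time has occurred since that event. Now \eqref{eq:quiet} applies to all on levels, and the bounds of Step 3 give $G\le R_p$. Hence
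\[
D_{(p,0)}\ge(1-\eps_p)(\lambda G-\delta)+d_p\ge\lambda G-\delta+(1-\lambda)d_p>\lambda G+\delta .
\]
Thus $(p,0)$ is committed, and an event occurs at time $k$.

\emph{(ii) On levels.} Let $J$ be on, with $G\le LR_J$. For $i\le k-1-T_J$, conditions (H2), (H3) and (R2) give
\[
z_{(J,i)}\ge R_J\sum_{l\ge T_J+i}c_{kl}-\lambda^2G\ge R_J/L-\lambda^2G>\lambda G+\delta .
\]
Also $D_{(J,0)}\ge\min\{z_{(J,0)},R_J\}$. So $(J,i)$ is committed for all $i\le k-T_J$. For $i\ge k-T_J+2$, the number $z_{(J,i-1)}$ has no fresh contribution, so the main action of $(J,i)$ is not active. In case (S) this also holds for $i=k-T_J+1$.

If instead $G>LR_J$, then the second alternative of \eqref{eq:Gup} holds and $J<p$. In that case $D_{(p,0)}\ge z_{(p,0)}\ge G$. An event therefore occurs at time $k$, and it turns $J$ off.

\emph{(iii) The head $(p,0)$ in case {\rm(S)}.} We show that either this head is committed or its main action is not active. Otherwise $|D_{(p,0)}-\lambda G|\le\delta$, and therefore $|d_p-\lambda G|\le2\lambda^2G$. In particular $d_p\le2\lambda G$ and $\lambda G\le2d_p$.

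The maximum defining $G$ is then not attained on an off level, where $|g_s(z)|\le d_p+\lambda^2G$. By \eqref{eq:gE} and \eqref{eq:forget}, it is not attained at the head of an on level either. So it is attained at a cell of an on level $J$, and \eqref{eq:tag} gives $\big|G-R_J|c_{kl}|\big|\le\lambda^2G$ for some $l<k$. It follows that
\[
\big|\lambda R_J|c_{kl}|-d_p\big|\le3\lambda^2G\le6\lambda d_p,
\]
which contradicts (S).

\medskip\noindent\textbf{Step 5: active guards gain nothing.}
We claim that every state $t$ with $|g_t(z)|\ge G/2$ is committed. In case (N), both $g_t(z)$ and $z_t$ are nonnegative, so $D_t\ge G/2$. In case (S), consider the states not already shown to be committed in (ii). If $t$ is such a cell, then $g_t(z)$ has no fresh contribution, so $|g_t(z)|\le\lambda^2G$. If $t$ is the head of an off level, then $|z_t|\le\lambda^2G$ and $g_t(z)\ge-\lambda^2G$. For such a head, $|g_t(z)|\ge G/2$ forces $D_t\ge G/2-\lambda^2G$. This proves the claim.

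If a guard $\pm\lambda g_t-u_s$ is active, then $|g_t(z)|\ge G-\delta/\lambda\ge G/2$. So $t$ is committed, and the evaluation equation at $t$ reads $g_t(u\sps k)=0$. Let $m_s$ be the probability that $\hat\pi\sps k$ gives to the main action at $s$. The evaluation equation at $s$ now reduces to $m_sg_s(u\sps k)=(1-m_s)u_s\sps k$. Its solution is
\[
u\sps k_{(j,0)}=\frac{\eps_jm_{(j,0)}}{\eps_jm_{(j,0)}+1-m_{(j,0)}}\,R_j,\qquad
u\sps k_{(j,i)}=m_{(j,i)}\,u\sps k_{(j,i-1)}\quad(i\ge1).
\]

This proves (H1) at time $k$. For off levels above $p$, (H2) follows from (i). For level $p$, parts (i) and (iii) give (H2) if there is no event and (H3) if there is one. For levels that remain on, (H3) follows from (ii). For levels turned off at time $k$, all times up to $k$ become stale, so nothing more is claimed. The induction is complete.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shadow}}\label{sec:pfshadow}
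\begin{proof}
\textbf{Step 1: a perturbation bound.}
Let $\xi=\delta^4$. For an action $a$, let $y^a$ be the distribution that plays $a$ with probability $1-\xi$ and a uniform action otherwise. The number $h_0=h(y^a)$ does not depend on $a$, and $h_0\le C_\phi(|A|+1/\xi)^{C_\phi}$. If $C$ is large enough in terms of $C_\phi$, then
\begin{equation}\label{eq:gamma}
2L^2(1+h_0)(1-\gamma)\le\xi .
\end{equation}

Let $\pi$ be uniform at the absorbing states, and put $x=(1-\gamma)v_{\pi,\tau}$. Then $x_\oplus=1$ and $x_\ominus=-1$. For any policy $\hat\pi$ we have, on the transient states,
\[
x-x_{\hat\pi}=\gamma P_\pi(x-x_{\hat\pi})+(\gamma P_\pi-P_{\hat\pi})x_{\hat\pi}-(1-\gamma)\tau h_\pi .
\]
Since $\|x_{\hat\pi}\|_\infty\le1$, Lemma~\ref{lem:realize} gives
\begin{equation}\label{eq:perturb}
\|(1-\gamma)v_{\pi,\tau}-x_{\hat\pi}\|_\infty\le\frac1\delta\Big(\xi+\max_s\|\pi_s-\hat\pi_s\|_1+(1-\gamma)\tau\max_sh(\pi_s)\Big),
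\end{equation}
where the maxima are over transient states.

Take $\hat\pi=\pi^\circ$, and take $\pi_s=y^a$ with $a$ the main action at $s$. For $\tau\le L^2$ the right side of \eqref{eq:perturb} is at most $4\xi/\delta\le\delta$. This proves the last assertion of the lemma.

\medskip\noindent\textbf{Step 2: construction of the ideal run.}
All actions at an absorbing state are identical, so every $\pi\sps k$ is uniform there. Put $x\sps k=(1-\gamma)v_{\pi\sps k,\tau_k}$. We construct $\hat\pi\sps k$ inductively so that
\begin{equation}\label{eq:close}
\|x\sps k-x_{\hat\pi\sps k}\|_\infty\le\delta/(4L).
\end{equation}
For $k=0$ both policies are uniform, and \eqref{eq:close} follows from \eqref{eq:perturb}.

Let $k\ge1$ and fix a transient state $s$. Then $(\theta\sps k)_s^a=\beta Q_a$, where
\[
\beta=\frac{\gamma\sigma_k}{1-\gamma},\qquad Q_a=\Big(P^a\sum_lc_{kl}x\sps l\Big)_s .
\]
By (R1), \eqref{eq:close} and \eqref{eq:gamma}, we have $|Q_a|\le2L$ and $h_0/\beta\le\xi$. In the definition of $\Pi$, compare $\pi_s\sps k$ with $y^a$ for an action $a$ that maximizes $Q_a$. This gives
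\begin{equation}\label{eq:greedy}
\Big(\max_aQ_a-\langle\pi_s\sps k,Q\rangle\Big)+\frac{h(\pi_s\sps k)}\beta\le4L\xi+\frac{h_0}{\beta}\le5L\xi .
\end{equation}
Both terms on the left are nonnegative.

Let $\hat\pi\sps k_s$ be $\pi_s\sps k$ conditioned on the actions with $Q_a\ge\max_bQ_b-\delta/2$. By (R1) and \eqref{eq:close}, replacing each $x\sps l$ by $x_{\hat\pi\sps l}$ changes $Q_a$ by at most $\delta/4$. Hence all these actions are active at $z\sps k$. By \eqref{eq:greedy} and Markov's inequality,
\[
\|\pi_s\sps k-\hat\pi_s\sps k\|_1\le20L\xi/\delta,\qquad
(1-\gamma)\tau_kh(\pi_s\sps k)\le5L\xi\,\tau_k\sigma_k\le5L^2\xi .
\]
The right side of \eqref{eq:perturb} is therefore at most $(1+20L+5L^2)\delta^2\le\delta/(4L)$. This proves \eqref{eq:close} at time $k$. The same estimate with $\tau=0$ proves the first assertion of the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
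\begin{proof}
The size of the models is given by Section~\ref{sec:model} and Lemma~\ref{lem:realize}. Suppose that (S) or (N) holds, and take the ideal run of Lemma~\ref{lem:shadow}. By Proposition~\ref{prop:ideal}, for $k<K$ we have $u\sps k\le u_{\pi^\circ}$ entrywise and $u\sps k_{s_0}=0$. Thus \eqref{eq:coord} gives
\[
(x_{\pi^\circ}-x_{\hat\pi\sps k})_{s_0}\ge R_n=\tfrac12 .
\]
By Lemma~\ref{lem:shadow}, $(1-\gamma)(v_\tau^*-v_{\pi\sps k,0})_{s_0}\ge\frac12-2\delta\ge\frac13$. This is \eqref{eq:stall}, and it proves (b).

For (a), fix the weights. There are at most $nK^2$ numbers $\lambda R_J|c_{kl}|$, and they do not depend on $\vartheta_1,\dots,\vartheta_n$. The possible values of $\vartheta_j$ lie in $[1,2)$ and are $32\lambda$ apart. So each of these numbers violates the inequality in (S) for at most one value of each $\vartheta_j$. The fraction of models on which (S) fails is therefore at most $32\lambda n^2K^2\le1/K$.
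\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

Momentum, optimism, extragradient steps and the classical Runge--Kutta methods do not turn the approximate Newton flow into a polynomial algorithm, for any of the divergences considered in \cite{source}. On our models, a regular scheme cannot advance the counter until the weight of its older evaluations has become negligible. This is a worst-case statement, and it does not conflict with the small iteration counts observed in \cite{source}.

The theorem does not cover every discretization. Condition (R2) excludes tableaus with negative tail sums, such as that of Dormand and Prince. It also excludes step-size control with no lower limit. The limit may be exponentially small in $n$, but the model is built after it is fixed. Weights that are both adaptive and signed, as in Anderson acceleration, are not covered either.

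Proposition~\ref{prop:span} shows that unrestricted weights can reach the optimum within $|S|+1$ evaluations if all past values are stored. It remains open whether polynomially many evaluations suffice for a linear scheme that has unrestricted weights but stores only a bounded number of vectors.

\end{document}
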